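\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Minimax rates for cumulants of linear processes with short, long or arbitrary memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that the marginal cumulants of order $r\geq3$ of a linear process can be estimated at a polynomial rate with no restriction on its dependence. We assume only a bound on the variance of the process and on an exponential moment of its i.i.d.\ innovations. Up to a logarithmic factor, the minimax rate is $n^{-(r-2)/(2r-2)}$. When the memory parameter is at most $d$, with spectral singularities at arbitrary unknown frequencies, it is $\max(n^{-1/2},n^{rd/(r-1)-1})$, again up to a logarithmic factor. This is faster than the rate of the non-central limit theorem of order $r$ whenever that theorem applies. We deduce that, under arbitrary memory, a continuous functional of the marginal law has a uniformly consistent estimator if and only if it is invariant under convolution with normal laws.
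\end{abstract}

\section{Introduction and background}

Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} constructed randomized confidence intervals for the mean $\mu$ of a short or long memory linear process
\begin{equation}\label{model}
X_t=\mu+\sum_{j=0}^\infty a_j\zeta_{t-j},\qquad \sum_{j=0}^\infty a_j^2<\infty .
\end{equation}
In their Section 3.1 they proposed to pass from an interval for $\mu$ to a confidence bound for $E\cG(X_1)$, so as to avoid Hermite expansions and non-normal limits. Their tool is Jensen's inequality, and so their bound approaches $\cG(\mu)$ and not $E\cG(X_1)$. Their central limit theorem allows arbitrarily slowly decaying covariances, while their Studentization needs a memory parameter. This raises a basic question. Which features of the law of $X_1$, besides $\mu$, require an assumption on the memory, and how well can the others be estimated without one?

\par
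The existing theory suggests that long memory affects all of them. For a Gaussian process with memory parameter $d<1/2$, the average of the Hermite polynomial of order $r$ converges at the rate $n^{-r(1/2-d)}$ when $r(1-2d)<1$ (Dobrushin and Major \cite{DM}, Taqqu \cite{Taqqu}). Ho and Hsing \cite{HH96,HH97} extended this theory to linear processes. Kulik \cite{Kulik} studied the empirical process with estimated parameters, and Boutahar \cite{Boutahar} obtained non-standard rates and limits for the sample skewness and kurtosis. Block sampling (Hall \emph{et al}.\ \cite{HJL}, Zhang \emph{et al}.\ \cite{ZHWW}) estimates such limit laws but does not change the rates. All these exponents tend to zero as $d\to1/2$. Nasari and Ould-Haye \cite{NO} estimate a different quantity, the skewness of partial sums, also for fixed $d<1/2$.

\par
The present work shows that, under an exponential moment condition on the innovations, only the mean and the variance require an assumption on the memory. The third cumulant can be estimated at the rate $n^{-1/4}$, the fourth at the rate $n^{-1/3}$, and the $r$th at the rate $n^{-(r-2)/(2r-2)}$. These rates hold up to logarithmic factors, uniformly over all coefficient sequences in a ball of $\ell^2$, and their exponents are optimal. We also find the optimal exponent for every $r\geq3$ under every bound $d$ on the memory. To our knowledge, even uniform consistency was not known without a restriction on the dependence.

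\par
The underlying fact is that a tall spectral peak must be narrow, and the output of a narrow band filter is nearly Gaussian (Rosenblatt \cite{Rosenblatt}). Tall peaks therefore contribute little to higher cumulants, although they cause most of the fluctuation of the sample cumulants. Our estimator sums a higher order periodogram away from its degenerate frequencies, as in Brillinger and Rosenblatt \cite{BR}, and discards a term when \emph{all} of its Fourier coefficients are large. Large periodogram ordinates have been downweighted before in spectral density estimation (von Sachs \cite{vS}), and Edgeworth expansions for nonlinear functions of Fourier coefficients were used by Fa\"y \cite{Fay}. Our lower bound uses the second moment method (cf.\ Ingster and Suslina \cite{IS}) and the observation of Bickel and B\"uhlmann \cite{BB} that sums of independent copies of a process are limits of linear processes.

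\par
Section \ref{main} defines the estimator and states the main results. Section \ref{ci} derives confidence intervals for cumulants and for means of polynomial functionals. Section \ref{compare} compares our rates with the classical ones, and Section \ref{proofs} contains all the proofs.

\section{Minimax rates for the population cumulants}\label{main}

Let $\{X_t\}$ be as in (\ref{model}), with i.i.d.\ innovations such that $E\zeta_0=0$ and $E\zeta_0^2=1$. We observe $X_1,\ldots,X_n$. The variance of $X_1$ is $\gamma_0=\sum_ja_j^2$, and its $r$th cumulant is $\kappa_r=\kappa_r(\zeta_0)\sum_ja_j^r$ for $r\geq2$.

\par
We give the circle $[-\pi,\pi)$ Lebesgue measure normalized to have mass one, and write $|B|$ for the measure of a set $B$. Put $f(\lambda)=|\sum_ja_je^{-ij\lambda}|^2$. For $0\leq d\leq1/2$ and $M\geq2$, let $\cL(d,M)$ be the class of all processes (\ref{model}), with any $\mu\in\mathbb R$, such that
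\begin{equation}\label{class}
Ee^{|\zeta_0|/M}\leq2\qquad\text{and}\qquad\int_Bf\leq M|B|^{1-2d}\quad\text{for all Borel sets }B .
\end{equation}

\begin{remark}
The classes increase with $d$. For $d=1/2$ the second condition in (\ref{class}) says only that $\sum_ja_j^2\leq M$, and for $d=0$ it says that $f\leq M$. If $0<d<1/2$ and $a_j=O(j^{d-1})$, it holds for some $M$, since
\[
\int_Bf\leq2|B|\Big(\sum_{j\leq1/|B|}|a_j|\Big)^2+2\sum_{j>1/|B|}a_j^2 .
\]
Thus it covers the short and long memory coefficients of \cite{CNO}, as well as cyclical long memory at unknown frequencies. Neither invertibility nor smoothness of the innovation law is assumed.
\end{remark}

\noindent\textbf{Notations.} Fix $r\geq3$, and put
\[
d_r=\frac{r-1}{2r},\qquad \rho_{n,r}(d)=\max\big(n^{-1/2},\,n^{\frac{rd}{r-1}-1}\big),\qquad L=n^{1/(r-1)} .
\]
The two terms in the maximum agree at $d=d_r$. Let $\Z_n$ be the integers modulo $n$, let $\langle k\rangle$ be the distance from $k$ to $n\Z$, and let $\lambda_k=2\pi k/n$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $\sinc x=(\sin x)/x$ and $m=2\lceil\log^2n\rceil$, define
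\[
h_t=\sinc^m\Big(\frac{2\pi(t-n/2)}{n}\Big),\quad t\in\Z,\qquad \bar h_r=\frac1n\sum_{t=1}^nh_t^r ,
\]
and the tapered Fourier coefficients
\[
D_k=\frac1n\sum_{t=1}^nh_t(X_t-\bar X_n)e^{-i\lambda_kt},\qquad k\in\Z_n .
\]
Call $\mathbf k=(k_1,\ldots,k_r)\in\Z_n^r$ \emph{admissible} if $k_1+\cdots+k_r=0$ and $\langle\nu\cdot\mathbf k\rangle>rm$ for every $\nu\in\Z^r$ with $\sum_i|\nu_i|\leq r$ whose entries are not all equal. Let $\cA$ be the set of admissible tuples. With the threshold $\tau=n^{-1/2}L^{\max(d,d_r)}$, our estimator is
\begin{equation}\label{est}
\hat\kappa_{n,r}(d)=\frac1{\bar h_r}\sum_{\mathbf k\in\cA}D_{k_1}\cdots D_{k_r}\Big\{1-\prod_{i=1}^r\big(1-\chi(|D_{k_i}|/\tau)\big)\Big\}.
\end{equation}
It is real, because $\cA=-\cA$.

\begin{thm}\label{T1}
Let $r\geq3$ and $M\geq2$.
\\
(A) There are constants $c_r$, depending only on $r$, and $C,n_0$, depending only on $r$ and $M$, such that for all $n\geq n_0$ and $0\leq d\leq1/2$,
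\[
\sup_{\cL(d,M)}\big\{E(\hat\kappa_{n,r}(d)-\kappa_r)^2\big\}^{1/2}\leq C(\log n)^{c_r}\rho_{n,r}(d).
\]
(B) For each $0\leq d\leq1/2$ and $\varepsilon>0$ there is $c>0$ with the following property. For all large $n$, the class $\cL(d,M)$ contains two processes whose values of $\kappa_r$ differ by at least $2c\rho_{n,r}(d)$, while the two laws of $(X_1,\ldots,X_n)$ are within total variation distance $\varepsilon$. Consequently, every estimator $\tilde\kappa$, randomized or not, satisfies
\[
\sup_{\cL(d,M)}P\big(|\tilde\kappa-\kappa_r|\geq c\rho_{n,r}(d)\big)\geq(1-\varepsilon)/2 .
\]
\end{thm}

\par
Arbitrary memory is the case $d=1/2$, where $\rho_{n,r}(1/2)=n^{-(r-2)/(2r-2)}$. The next result shows that $d$ need not be known.

\begin{thm}\label{T2}
For each $r\geq3$ there is an estimator $\tilde\kappa_{n,r}$, depending on neither $d$ nor $M$, and a constant $C$ such that, for all $0\leq d\leq1/2$ and $M\geq2$, as $n\to\infty$,
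\[
\sup_{\cL(d,M)}P\big(|\tilde\kappa_{n,r}-\kappa_r|>C(\log n)^{c_r+1}\rho_{n,r}(d)\big)\longrightarrow0 .
\]
\end{thm}

\par
We turn to general features of the marginal law. Let $\cP_M$ be the weakly compact set of laws $F$ on $\mathbb R$ with $\int e^{|x|/M}dF\leq2$, and let $\cP=\bigcup_M\cP_M$. Call $T:\cP\to\mathbb R$ \emph{continuous} if it is weakly continuous on each $\cP_M$. Moments, cumulants and means of bounded continuous functions are examples. Let $\cL_M$ consist of the processes in $\cL(1/2,M)$ with $|\mu|\leq M$. Call $T$ \emph{estimable} on a class of processes if some sequence of estimators converges in probability to $T(\text{law of }X_1)$, uniformly over that class.

\begin{thm}\label{T3}
Let $T:\cP\to\mathbb R$ be continuous.
\\
(A) $T$ is estimable on $\cL_M$ for every $M$ if and only if
\begin{equation}\label{inv}
T\big(F*N(x,v)\big)=T(F)\qquad\text{for all }F\in\cP,\ x\in\mathbb R,\ v\geq0 .
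\end{equation}
(B) Whether or not (\ref{inv}) holds, $T$ is estimable on every subclass of $\cL_M$ on which $\mu$ and $\gamma_0$ are estimable.
\end{thm}

\par
For example, if $\mu$ and $\gamma_0$ are known, then $E\cG(X_1)$ can be estimated uniformly consistently for every bounded continuous $\cG$, however strong the dependence.

\section{Confidence intervals for the population cumulants}\label{ci}

Let $J_{n,r}(d)$ be the closed interval with endpoints
\[
\hat\kappa_{n,r}(d)\pm(\log n)^{c_r+1}\rho_{n,r}(d).
\]
The interval $J_{n,r}(1/2)$ uses no information about the memory.

\begin{corollary}\label{C1}
Let $r\geq3$, $0\leq d\leq1/2$ and $M\geq2$.
\\
(A) Uniformly over $\cL(d,M)$, and in $d$, $P(\kappa_r\notin J_{n,r}(d))=O(\log^{-2}n)$.
\\
(B) Let $0<\alpha<1/2$. There is $c>0$ such that, for large $n$, every interval that covers $\kappa_r$ with probability at least $1-\alpha$ throughout $\cL(d,M)$ has expected length at least $c\rho_{n,r}(d)$ at some member of the class.
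\end{corollary}

\subsection{Confidence bounds for the means of polynomial functionals}

If $\cG$ is a polynomial of degree at most $R$, where $R\geq3$, then $E\cG(X_1)=p_{\cG}(\mu,\gamma_0,\kappa_3,\ldots,\kappa_R)$ for a known polynomial $p_{\cG}$. This gives a two-sided counterpart of Corollary 3.1 of \cite{CNO}, with no convexity and no reference to a Hermite rank.

\begin{corollary}\label{C2}
Let $\{X_t\}$ belong to $\cL(1/2,M)$. Let $\mathcal R_n$ be confidence regions for $(\mu,\gamma_0)$ that are bounded in probability and have asymptotic level at least $1-\alpha$. Then the sets
\[
p_{\cG}\big(\mathcal R_n\times J_{n,3}(1/2)\times\cdots\times J_{n,R}(1/2)\big)
\]
cover $E\cG(X_1)$, simultaneously for all polynomials $\cG$ of degree at most $R$, with asymptotic probability at least $1-\alpha$. For each $\cG$, the diameter of this set is $O_P\big(\operatorname{diam}\mathcal R_n+(\log n)^{c_3+1}n^{-1/4}\big)$.
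\end{corollary}

\section{On sample cumulants and linear processes}\label{compare}

Sample cumulants cannot replace (\ref{est}). For each $n$, Gaussian autoregressions of order two with variance one approximate in law the process $A\cos(t+\Theta)$, where $A$ is Rayleigh and $\Theta$ is an independent uniform phase. Their fourth cumulant is zero, whereas the sample fourth cumulant of the limit process tends to $-3A^4/8$. So the sample fourth cumulant is not uniformly consistent on $\cL(1/2,M)$.

\par
For $d_r<d<1/2$, which is the range of the non-central limit theorem of order $r$, our exponent exceeds the classical one by
\[
\Big(1-\frac{rd}{r-1}\Big)-r\Big(\frac12-d\Big)=\frac{r(r-2)}{r-1}\,(d-d_r)>0 .
\]
At $d=0.45$, for instance, it is $0.325$ instead of $0.15$ for $r=3$, and $0.4$ instead of $0.2$ for $r=4$.

\begin{remark}
Our results concern rates. We have not optimized the logarithmic factors or the cost of computing (\ref{est}), and the intervals of Section \ref{ci} are conservative. For $d>d_r$ the lower bound uses coefficient sequences with widely separated pieces. It does not exclude faster rates on smaller classes, such as those defined by pointwise conditions on the $a_j$.
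\end{remark}

\section{Proofs}\label{proofs}

\subsection*{Proof of part (A) of Theorem \ref{T1}}

Since the classes increase with $d$, we may assume that $d_r\leq d\leq1/2$. In particular $d\geq1/3$, and $n^{-1/2}\leq\tau=n^{-1/2}L^d\leq1$. We take $n$ large and write $x\lesssim y$ for $x\leq C(\log n)^cy$, with $c=c(r)$ and $C=C(r,M)$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in $d$ and over the class. By (\ref{class}), every linear form $Y=\sum_jb_j\zeta_j$ with $\sum_j|b_j|^2\leq1$ satisfies $Ee^{c|Y|}\leq C$, with $c,C>0$ depending only on $M$. Convolutions and norms of functions on $\Z_n$ refer to counting measure.

\medskip
\noindent\textbf{Step 1: the Fourier coefficients.}
The function $\sinc^m$ is the characteristic function of a sum of $m$ independent uniform variables on $[-1,1]$. Hence $H(\lambda)=n^{-1}\sum_{t\in\Z}h_te^{i\lambda t}$ vanishes outside $[-2\pi m/n,2\pi m/n]$. The bounds $1-x^2/6\leq\sinc x$ and $|\sinc x|\leq\min(1,1/|x|)$ give
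\begin{equation}\label{taper}
|H|\leq C,\qquad 1/\bar h_r\lesssim1,\qquad \frac1n\sum_{t\notin[1,n]}|h_t|\leq C\pi^{-m}.
\end{equation}
Put $\hat a(\lambda)=\sum_ja_je^{-ij\lambda}$ and
\[
z_k=\frac1n\sum_{t\in\Z}h_t(X_t-\mu)e^{-i\lambda_kt}=\sum_{j\in\Z}\alpha_k(j)\zeta_j,\qquad
\alpha_k(j)=\int\hat a(\lambda)H(\lambda-\lambda_k)e^{-i\lambda j}.
\]
Then $z_{-k}=\bar z_k$. The sequence $\alpha_k$ has its spectrum in the arc $I_k=\lambda_k+[-2\pi m/n,2\pi m/n]$. Let $\sigma_k^2=E|z_k|^2=\sum_j|\alpha_k(j)|^2$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{alpha}
\sigma_k^2\leq C\int_{I_k}f,\qquad \sup_j|\alpha_k(j)|\leq\sigma_k\sqrt{2m/n}.
\end{equation}
Each point lies in $O(m)$ of the arcs. So (\ref{class}) gives, for every $K\subset\Z_n$,
\begin{equation}\label{mass}
\sum_{k\in K}\sigma_k^2\lesssim(|K|/n)^{1-2d},
\end{equation}
where $|K|$ is the cardinality of $K$. In particular, for $2\leq p\leq r$,
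\begin{equation}\label{sigma}
\|\sigma\|_2\lesssim1,\qquad\|\sigma\|_1\lesssim n^{1/2},\qquad\|\sigma^{*p}\|_\infty\lesssim n^{(p-2)/2},
\end{equation}
and, since $\sigma_k\lesssim n^{d-1/2}\leq L^{d-1/2}$,
\begin{equation}\label{ratio}
\frac{\sigma_k}{\tau\sqrt n}\lesssim L^{-1/2}.
\end{equation}

For $2\leq p\leq r$ we have $\cum(z_{k_1},\ldots,z_{k_p})=\kappa_p(\zeta_0)\sum_j\prod_i\alpha_{k_i}(j)$. The spectrum of a product of sequences lies in the sum of their spectra. Together with (\ref{alpha}), this gives
\begin{equation}\label{cum}
|\cum(z_{k_1},\ldots,z_{k_p})|\lesssim n^{-(p-2)/2}\,\mathbf 1\{\langle k_1+\cdots+k_p\rangle\leq pm\}\prod_{i=1}^p\sigma_{k_i}.
\end{equation}

Let $\psi(z)=z\chi(|z|/\tau)$ for $z\in\mathbb C$. It vanishes for $|z|\geq2\tau$, and its derivatives of order $l\geq1$ are bounded by $C_l\tau^{1-l}$. Every coordinate $k$ of an admissible tuple has $\langle k\rangle>m$, so $z_k$ is unchanged if $\mu$ is replaced by $\bar X_n$ in its definition. By (\ref{taper}), $D_k-z_k$ is then negligible in $L^{2r}$. It follows that $\bar h_r\hat\kappa_{n,r}(d)$ differs negligibly in $L^2$ from
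\[
S=\sum_{\mathbf k\in\cA}\Big\{\prod_{i=1}^rz_{k_i}-\prod_{i=1}^r\big(z_{k_i}-\psi(z_{k_i})\big)\Big\}.
\]
From now on each $\phi_i$ denotes either the identity or $\psi$. Thus $S$ is a signed sum of the $2^r-1$ expressions $\sum_{\cA}\prod_i\phi_i(z_{k_i})$ in which at least one $\phi_i$ equals $\psi$.

\medskip
\noindent\textbf{Step 2: expectations of products.}
Let $Z$ be circular complex normal with $E|Z|^2=1$, and put
\[
w(k)=E\big\{|Z|^2\chi(\sigma_k|Z|/\tau)\big\}\in[0,1].
\]

\begin{lemma}\label{mean}
Let $\mathbf k\in\cA$ and $\emptyset\neq I\subset\{1,\ldots,r\}$. Put $w_i=w(k_i)$ if $\phi_i=\psi$, and $w_i=1$ otherwise. Then
\[
\Big|E\prod_{i\in I}\phi_i(z_{k_i})-\mathbf 1\{|I|=r\}\cum(z_{k_1},\ldots,z_{k_r})\prod_{i\in I}w_i\Big|\lesssim n^{-(r-1)/2}\prod_{i\in I}\sigma_{k_i}.
\]
Moreover, $P(|z_{k_i}|\leq2\tau)\lesssim\min(1,\tau^2/\sigma_{k_i}^2)$ for each $i$.
\end{lemma}

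\begin{proof}
We may assume that $\sigma_{k_i}>0$ for $i\in I$. Put $y_i=z_{k_i}/\sigma_{k_i}$, and for $\theta\in\mathbb C^I$ let
\[
\Xi(\theta)=E\exp\Big(2\mathrm i\re\sum_{i\in I}\bar\theta_iy_i\Big)=\prod_jEe^{\mathrm ix_j\zeta_0},\qquad x_j=2\re\sum_{i\in I}\bar\theta_i\frac{\alpha_{k_i}(j)}{\sigma_{k_i}},
\]
where $\mathrm i$ is the imaginary unit. Admissibility and (\ref{cum}) give $\sum_jx_j^2=2|\theta|^2$, and (\ref{alpha}) gives $|x_j|\leq C|\theta|\sqrt{m/n}$. Hence, for a small $c>0$,
\begin{equation}\label{decay}
|\Xi(\theta)|\leq e^{-|\theta|^2/2}\qquad\text{for }|\theta|\leq c\sqrt{n/m}.
\end{equation}

For $|\theta|\leq m$, expand $\log\Xi$ in cumulants up to order $r$. The remainder is at most $C\sum_j|x_j|^{r+1}\lesssim n^{-(r-1)/2}$. By (\ref{cum}), a monomial $\prod_i\bar\theta_i^{\,b_i}\theta_i^{c_i}$ can occur only if $\langle\sum_i(b_i-c_i)k_i\rangle\leq rm$. By admissibility, either $b_i=c_i$ for all $i$, or $|I|=r$ and the monomial is $\prod_i\bar\theta_i$ or $\prod_i\theta_i$. The expansion is therefore $-|\theta|^2+B(\theta)+\Gamma(\theta)$, where $B$ depends only on the moduli $|\theta_i|$, $|B|\lesssim1/n$, and
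\[
\Gamma(\theta)=\mathbf 1\{|I|=r\}\,\mathrm i^r\Big(\gamma\prod_i\bar\theta_i+\bar\gamma\prod_i\theta_i\Big),\qquad\gamma=\cum(y_i:i\in I).
\]
Since $|\Gamma|\lesssim n^{-(r-2)/2}$ and $r\geq3$, we obtain
\begin{equation}\label{expand}
\big|\Xi(\theta)-e^{-|\theta|^2}\big(e^{B(\theta)}+\Gamma(\theta)\big)\big|\lesssim n^{-(r-1)/2},\qquad|\theta|\leq m .
\end{equation}

Let $g_s(y)=y\chi(|y|/s)$. Put $s_i=\min(m,\tau/\sigma_{k_i})$ if $\phi_i=\psi$, and $s_i=m$ otherwise. Then $\phi_i(z_{k_i})/\sigma_{k_i}=g_{s_i}(y_i)$ when $|y_i|\leq m$, and both sides are bounded by $|y_i|$. So, up to a negligible error, we have to evaluate $E\prod_ig_{s_i}(y_i)$.

Write $g_s(y)=\int_{\mathbb C}\hat g_s(\theta)e^{2\mathrm i\re\bar\theta y}d\theta$. Then $\hat g_s(\theta)=s^3\hat g_1(s\theta)$, where $\hat g_1$ is a Schwartz function with $\hat g_1(e^{\mathrm it}\theta)=e^{\mathrm it}\hat g_1(\theta)$ for real $t$. We have
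\[
E\prod_ig_{s_i}(y_i)=\int\Xi(\theta)\prod_i\hat g_{s_i}(\theta_i)\,d\theta,\qquad\int|\hat g_{s_i}|\lesssim1 .
\]
By (\ref{ratio}), $s_i\sqrt{n/m}\gtrsim L^{1/2}$, so the region $|\theta|>c\sqrt{n/m}$ contributes negligibly. By (\ref{decay}), so does the rest of the region $|\theta|>m$.

On $|\theta|\leq m$ we use (\ref{expand}). Rotating one coordinate shows that the term containing $e^B$ and the term containing $\prod_i\theta_i$ integrate to zero. When $|I|=r$, the remaining term gives, up to a negligible error,
\[
\gamma\prod_i\int\mathrm i\bar\theta\,\hat g_{s_i}(\theta)e^{-|\theta|^2}d\theta=\gamma\prod_iE\,\partial g_{s_i}(Z)=\gamma\prod_iE\big\{|Z|^2\chi(|Z|/s_i)\big\}.
\]
Here $\partial=\partial/\partial y$ is the Wirtinger derivative, and the last equality is Gaussian integration by parts. Each factor differs negligibly from $w_i$. This proves the first assertion.

For the second, let $s=\tau/\sigma_{k_i}<1$, the other case being trivial. Majorize the indicator of $\{|y|\leq2s\}$ by $\chi(|y|/2s)$. Its Fourier transform is bounded by $Cs^2$ and has negligible absolute integral over $|\theta|>c\sqrt{n/m}$. Now apply (\ref{decay}) with $I=\{i\}$, noting that $s^2\gtrsim1/n$.
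\end{proof}

\noindent\textbf{Step 3: the bias.}
Orthogonality of characters gives
\[
\sum_{k_1+\cdots+k_r=0}\cum(z_{k_1},\ldots,z_{k_r})=\frac1n\sum_{t_1\equiv\cdots\equiv t_r\ (\mathrm{mod}\ n)}h_{t_1}\cdots h_{t_r}\cum(X_{t_1},\ldots,X_{t_r}).
\]
The cumulants on the right are bounded. By (\ref{taper}), the sum differs negligibly from $\bar h_r\kappa_r$.

An inadmissible tuple with sum zero satisfies one of $O(m)$ equations $\nu\cdot\mathbf k=v$ in $\Z_n$, where $\nu$ is bounded and its entries are not all equal. Relabel so that $\nu_1\neq\nu_2$ and $\nu_3\neq\nu_2$, and fix $k_4,\ldots,k_r$. Each value of $k_1$, and each value of $k_3$, then occurs in $O(1)$ solutions. The sum of $\sigma_{k_1}\sigma_{k_2}\sigma_{k_3}\lesssim\sigma_{k_1}^2+\sigma_{k_3}^2$ over these solutions is thus $\lesssim1$. By (\ref{sigma}) and (\ref{cum}), the inadmissible tuples contribute $\lesssim n^{-(r-2)/2}n^{(r-3)/2}=n^{-1/2}$.

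By Lemma \ref{mean} and (\ref{sigma}),
\[
\Big|ES-\sum_{\mathbf k\in\cA}\cum(z_{k_1},\ldots,z_{k_r})\Big\{1-\prod_i(1-w(k_i))\Big\}\Big|\lesssim n^{-1/2}.
\]
Outside $K=\{k:\sigma_k>\tau/m\}$, the number $1-w(k)$ is negligible. From (\ref{mass}) and $d\geq1/3$ we get $|K|\lesssim n/L$ and $\|\sigma\mathbf 1_K\|_2\lesssim L^{d-1/2}$. The inequalities of Young and H\"older give
\[
(\sigma\mathbf 1_K)^{*r}(0)\leq\|\sigma\mathbf 1_K\|_{r/(r-1)}^r\leq|K|^{(r-2)/2}\|\sigma\mathbf 1_K\|_2^r .
\]
Using (\ref{cum}) once more, we conclude that
\begin{equation}\label{bias}
|ES-\bar h_r\kappa_r|\lesssim n^{-1/2}+L^{-(r-2)/2}L^{r(d-1/2)}\lesssim L^{rd}/n=\rho_{n,r}(d).
\end{equation}

\medskip
\noindent\textbf{Step 4: the variance.}
Let $I\subset\{1,\ldots,r\}$ have $p$ elements. Fix the frequencies $k_i$, $i\notin I$, and put $s=-\sum_{i\notin I}k_i$. We call
\[
Q=\sum_{(k_i)_{i\in I}:\ \mathbf k\in\cA}\ \prod_{i\in I}\phi_i(z_{k_i})
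\]
a sum of order $p$ and frequency $s$. Put $u(k)=\sigma_k^2$ and $u_\tau(k)=\min(\sigma_k^2,\tau^2)$, and let $u^{*0}$ be the indicator of $0$. Let $q_n=2\lceil\log n\rceil$.

\begin{lemma}\label{var}
Let $Q$ be a sum of order $p$ and frequency $s$.
\\
(A) If $0\leq p\leq r-1$, then $\|Q\|_{L^{q_n}}^2\lesssim u^{*p}(s)+1/n$.
\\
(B) If $1\leq p\leq r$ and $\phi_i=\psi$ for some $i\in I$, then
\[
E|Q-EQ|^2\lesssim(u_\tau*u^{*(p-1)})(s)+1/n .
\]
\end{lemma}

\begin{proof}
We use induction on $p$. The case $p=0$ is clear. For $1\leq p\leq r-1$, Lemma \ref{mean} and (\ref{sigma}) give
\begin{equation}\label{EQ}
|EQ|\lesssim n^{-(r-1)/2}\|\sigma\|_1^{p-1}\lesssim n^{-1/2}.
\end{equation}
It remains to bound $Q-EQ$ in $L^q$, for $q=2$ and $q=q_n$.

Let $Q^{(j)}$ result from replacing $\zeta_j$ by an independent copy, and let $E'$ integrate over that copy. The moment form of the Efron--Stein inequality (Boucheron \emph{et al}.\ \cite[Theorem 2]{BBLM}) states that, for $q\geq2$ and an absolute constant $C$,
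\[
\|Q-EQ\|_{L^q}^2\leq Cq\,\Big\|\sum_jE'|Q-Q^{(j)}|^2\Big\|_{L^{q/2}}.
\]
It extends from finitely to countably many variables by conditioning, Jensen's inequality and martingale convergence.

Let $\partial_j$ denote differentiation in $\zeta_j$. Put $z^*=\max_k|z_k|$ and $\alpha^*_j=\max_k|\alpha_k(j)|$. Then $\sum_j(\alpha_j^*)^2\lesssim1$, and $\alpha_j^*/\tau\lesssim L^{-1/2}$ by (\ref{alpha}) and (\ref{ratio}). When $\zeta_j$ is shifted by $x$, we have the crude bound
\begin{equation}\label{crude}
|\partial_j^lQ|\leq C_l\,n^r(\alpha_j^*/\tau)^l(1+z^*+|x|)^r,\qquad l\geq1 .
\end{equation}
The norms of $z^*$ and $\zeta_j$ of order $O(q_n)$ are $\lesssim1$. Expand $Q^{(j)}-Q$ by Taylor's formula up to order $l_0=(2r+2)(r-1)$. By (\ref{crude}), the remainders contribute $\lesssim n^{2r}\tau^{-2}L^{-l_0}\leq1/n$ in total. The other terms are bounded by constant multiples of $(1+|\zeta_j|)^{2l}|\partial_j^lQ|^2$. Their parts on the events $\{|\zeta_j|>m^2\}$ have a negligible total, by (\ref{crude}), H\"older's inequality and $P(|\zeta_j|>m^2)\leq2e^{-m^2/M}$. Therefore
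\begin{equation}\label{ES}
\|Q-EQ\|_{L^q}^2\lesssim\frac1n+\sum_{l=1}^{l_0}\Big\|\sum_j|\partial_j^lQ|^2\Big\|_{L^{q/2}}.
\end{equation}

By the product rule, $\partial_j^lQ$ is a sum of boundedly many terms of the form
\[
W(j)=\sum_{\mathbf k_J}Q[\mathbf k_J]\prod_{i\in J}(\partial^{b_i}\bar\partial^{c_i}\phi_i)(z_{k_i})\,\alpha_{k_i}(j)^{b_i}\,\overline{\alpha_{k_i}(j)}^{\,c_i}.
\]
Here $J\subset I$ has $\ell\geq1$ elements, $\mathbf k_J=(k_i)_{i\in J}$, and $b_i+c_i\geq1$. The factor $Q[\mathbf k_J]$ is a sum of order $p-\ell$ and frequency $s-\sum_{i\in J}k_i$.

Put $\nu_i=b_i-c_i$. As a sequence in $j$, the summand indexed by $\mathbf k_J$ has its spectrum within $2\pi l_0m/n$ of $\lambda_{\nu\cdot\mathbf k_J}$. By (\ref{alpha}), its $\ell^2(\Z)$ norm is
\[
\lesssim n^{-(\ell-1)/2}\,|Q[\mathbf k_J]|\prod_{i\in J}e_i(k_i),\qquad e_i(k)=\sigma_k\Big(\frac{\sigma_k}{\tau\sqrt n}\Big)^{b_i+c_i-1}.
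\]
By (\ref{ratio}), $e_i(k)\lesssim\sigma_k$. If $\nu_i=0$, then $b_i+c_i\geq2$, and $e_i(k)\lesssim\sigma_k^2$ because $\tau\sqrt n\geq1$. Group the summands by the value $v$ of $\nu\cdot\mathbf k_J$. Each point of the circle lies in the spectra of $O(m)$ groups. Hence Parseval's identity gives, pathwise,
\begin{equation}\label{orth}
\sum_j|W(j)|^2\lesssim n^{-(\ell-1)}\sum_{v\in\Z_n}\Big(\sum_{\nu\cdot\mathbf k_J=v}|Q[\mathbf k_J]|\prod_{i\in J}e_i(k_i)\Big)^2.
\end{equation}

\emph{Terms with $\ell\geq2$.} Put $\Lambda=u^{*(p-\ell)}+1/n$, so that $\|\Lambda\|_1\lesssim1$. Take the $L^{q/2}$ norm in (\ref{orth}). By Minkowski's inequality and the induction hypothesis (A), we may replace $|Q[\mathbf k_J]|$ by $\Lambda(s-\sum_{i\in J}k_i)^{1/2}$. We claim that the resulting sum over $v$ is $\lesssim n^{\ell-2}$. There are three cases.
\begin{itemize}
\item Suppose that two entries of $\nu$ differ. Prescribing both $\nu\cdot\mathbf k_J$ and $\sum_{i\in J}k_i$ leaves $O(n^{\ell-2})$ tuples. By the Cauchy--Schwarz inequality, the $v$th term is $\lesssim n^{\ell-2}\sum_{\nu\cdot\mathbf k_J=v}\prod_{i\in J}\sigma_{k_i}^2$. Summing over $v$ proves the claim.
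\item Suppose that all entries of $\nu$ are equal and non-zero. Each $v$ corresponds to $O(1)$ values of $\sum_{i\in J}k_i$. The sum is then $\lesssim\|\sigma^{*\ell}\|_\infty^2\|\Lambda\|_1\lesssim n^{\ell-2}$.
\item Suppose that $\nu=0$. Only $v=0$ occurs, and the sum is $\lesssim\|\Lambda\|_\infty\|u\|_1^{2\ell}\lesssim1$.
\end{itemize}
So the terms with $\ell\geq2$ contribute $\lesssim1/n$ to (\ref{ES}).

\emph{Terms with $J=\{i\}$.} Let $\eta_k=\mathbf 1\{|z_k|\leq2\tau\}$ if $\phi_i=\psi$, and $\eta_k=1$ otherwise. We may insert this factor in (\ref{orth}), and we obtain
\begin{equation}\label{single}
\sum_j|W(j)|^2\lesssim\sum_k\sigma_k^2\,\eta_k\,|Q[k]|^2 .
\end{equation}
Indeed, if $\nu_i\neq0$, each group has $O(1)$ members. If $\nu_i=0$, use $e_i(k)\lesssim\sigma_k^2$ and the Cauchy--Schwarz inequality.

By the induction hypothesis (A), the $L^{q_n/2}$ norm of (\ref{single}) is $\lesssim u^{*p}(s)+1/n$. This proves (A).

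For (B) take expectations in (\ref{single}). If $Q[k]$ still contains a factor $\psi$, the induction hypothesis (B) and (\ref{EQ}) give the required bound. Otherwise $\phi_i=\psi$. Only coordinates $k$ of admissible tuples contribute, so H\"older's inequality and Lemma \ref{mean} give
\[
E\big(\eta_k|Q[k]|^2\big)\leq(E\eta_k)^{1-2/q_n}\|Q[k]\|_{L^{q_n}}^2\lesssim\min\Big(1,\frac{\tau^2}{\sigma_k^2}\Big)\Big(u^{*(p-1)}(s-k)+\frac1n\Big).
\]
The exponent $1-2/q_n$ costs only a constant, because the minimum is $\gtrsim1/n$. Multiplying by $\sigma_k^2$ and summing over $k$ proves (B).
\end{proof}

Lemma \ref{var} with $p=r$ gives $Var(S)\lesssim(u_\tau*u^{*(r-1)})(0)+1/n$. By (\ref{mass}), the $i$th largest value of $u$ is $\lesssim n^{2d-1}i^{-2d}$. With $p_1=1/(2d)$ it follows that
\[
\|u\|_{p_1}\lesssim n^{2d-1}=\tau^2(n/L)^{1/p_1}.
\]
Define $p_0$ by $1/p_0=(r-1)(1-2d)$. Since $d\geq d_r$, we have $p_1\leq p_0\leq\infty$. Interpolation with $u_\tau\leq\tau^2$ gives $\|u_\tau\|_{p_0}\lesssim\tau^2(n/L)^{1/p_0}$. As $1/p_0+(r-1)/p_1=r-1$, Young's inequality yields
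\[
Var(S)\lesssim\tau^{2r}(n/L)^{r-1}+1/n=L^{2rd}/n^2+1/n\lesssim\rho_{n,r}(d)^2 .
\]
Together with (\ref{taper}) and (\ref{bias}), this proves part (A). $\square$

\subsection*{Proof of part (B) of Theorem \ref{T1}}

In this proof $C$ depends only on $r$, unless stated otherwise. Let $\varphi$ be the standard normal density, and let $He_k$ be the monic Hermite polynomials. We use innovations with density
\begin{equation}\label{dens}
\varphi(x)\{1+\beta_1He_r(x)+\beta_2He_{2r}(x)\}.
\end{equation}
First take $\beta_2>0$ so small that $1+\beta_2He_{2r}\geq3/4$. Then take $\beta_1>0$ so small that $3\beta_1|He_r|\leq1+\beta_2He_{2r}$. The factor in braces is then at least $1/2$. The moment generating function is $e^{t^2/2}A(t)$, where $A(t)=1+\beta_1t^r+\beta_2t^{2r}$. So the mean is $0$, the variance is $1$, and the $r$th cumulant is $r!\beta_1$. Also $Ee^{|\zeta_0|/2}\leq2$ for small $\beta_1,\beta_2$, since the value under the normal law is less than $1.6$.

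\begin{lemma}\label{proj}
For each $\varepsilon>0$ there is $\beta_0=\beta_0(r,\varepsilon)>0$ with the following property. Let the $\zeta_j$ be i.i.d.\ with a density (\ref{dens}), where $0<\beta_1,\beta_2\leq\beta_0$. Let $\xi_j\in\mathbb R^N$, $j\in\Z$, satisfy
\[
\sum_j\xi_j\xi_j^{\top}=I_N,\qquad\sup_j|\xi_j|^2\leq\omega\leq1,\qquad N\omega^{r-2}\leq3 .
\]
Then the law of $\sum_j\xi_j\zeta_j$ is within total variation distance $\varepsilon$ of $N(0,I_N)$.
\end{lemma}

\begin{proof}
Total variation distance is lower semicontinuous under weak convergence. So we may replace $\zeta_j$ by a standard normal variable for $|j|>J$, provided the bound does not depend on $J$. The indices below range over $[-J,J]$. The numbers $\Pi_{ij}=\xi_i\cdot\xi_j$ are entries of an orthogonal projection, so
\[
|\Pi_{ij}|\leq\omega,\qquad\sum_i\Pi_{ij}^2\leq\Pi_{jj},\qquad\sum_j\Pi_{jj}\leq N .
\]

Let $\Theta_j$ be i.i.d.\ on $[-\pi,\pi]$ with Lebesgue density
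\[
\frac1{2\pi}\big\{1+2\,r!\,\beta_1\cos r\theta+2\,(2r)!\,\beta_2\cos2r\theta\big\},
\]
which is at least $1/(4\pi)$ for small $\beta_0$. Put $U_j=e^{\mathrm i\Theta_j}$. Then $EU_j^r=r!\beta_1$ and $EU_j^{2r}=(2r)!\beta_2$, while all other positive integer powers have mean zero. Hence $Ee^{zU_j}=A(z)$, and $Ee^{xU_j-U_j^2/2}$ is the factor in braces in (\ref{dens}).

It follows that the density of the sum with respect to $N(0,I_N)$ is $x\mapsto E\exp(V\cdot x-V\cdot V/2)$. Here $V=\sum_j\xi_jU_j$ and the dot product is bilinear. With $V'$ an independent copy of $V$, the second moment of this density under $N(0,I_N)$ is
\begin{equation}\label{second}
Ee^{V\cdot V'}=E\prod_jA(y_j),\qquad y_j=\sum_i\Pi_{ji}U_i .
\end{equation}
It suffices to make (\ref{second}) at most $1+\varepsilon^2$.

Fix $\delta>0$ and put
\[
F(z)=\beta_1\chi(|z|)\re z^r+\delta\frac{|z|^{2r}}{(1+|z|^2)^{r-1}},\qquad\Psi(z)=\min(|z|^{r-1},|z|).
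\]
If $\beta_0\leq\delta$ is small enough, then $\log|A|\leq F$ on $\mathbb C$. For $|z|\leq1$ this follows from $\log|1+x|\leq\re x+|x|^2/2$. For $|z|\geq1$ it follows from $\log|A(z)|\leq r(2\beta_0)^{1/r}|z|^2$. Moreover,
\[
F(z)\leq\beta_1\re z^r+C\delta|z|^{2r},\qquad|\nabla F|\leq C\delta\Psi .
\]
Put $G=\sum_jF(y_j)$ and $R=(\sum_j\Psi(y_j)^2)^{1/2}$. Since the powers $1,\ldots,r-1$ of $U_i$ have mean zero,
\[
|Ey_j^r|\leq\sum_i|\Pi_{ji}|^r\leq\omega^{r-2}\Pi_{jj}.
\]
The $U_i$ are bounded and centered, so $E|y_j|^{2l}\leq C\Pi_{jj}^l$ for $1\leq l\leq r$. As $N\omega^{r-2}\leq3$, these bounds give $EG\leq C\delta$ and $ER^2\leq C$.

By the quantile transformation, $U_j$ is a $C$-Lipschitz function of a standard normal variable. As functions of these normal variables, $R$ is $C$-Lipschitz and $|\nabla G|\leq C\delta R$. For a Lipschitz function $G$ of a standard normal vector, the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier} gives $Ee^{G-EG}\leq E\exp(\pi^2|\nabla G|^2/8)$. So (\ref{second}) is at most
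\[
Ee^G\leq e^{C\delta}E\exp(C\delta^2R^2).
\]
By Gaussian concentration, $P(R>C+t)\leq e^{-t^2/C}$ for $t>0$. The last bound therefore tends to $1$ as $\delta\to0$, uniformly in $J$, $N$ and the $\xi_j$.
\end{proof}

Suppose first that $d\leq d_r$. Take two i.i.d.\ sequences, one with the density (\ref{dens}) and one with $\beta_1$ replaced by $\beta_1(1-n^{-1/2})$. Both belong to $\cL(0,2)$, and their $r$th cumulants differ by $r!\beta_1n^{-1/2}$. The $\chi^2$ divergence of the marginals is at most $2\,r!\beta_1^2/n$. That of the samples is thus at most $\exp(2\,r!\beta_1^2)-1$, which is below $\varepsilon^2$ for small $\beta_1$.

\par
Now let $d>d_r$. Fix innovations for which Lemma \ref{proj} holds with $\varepsilon/4$. Put
\[
b_j=\frac{L^{d-1}}{4\pi}\sinc^2\Big(\frac j{2L}\Big),\quad j\in\Z,\qquad\text{so that}\qquad\hat b(\lambda)=\frac{L^d}2(1-L|\lambda|)_+ .
\]
Let $b'_j=b_j\mathbf 1\{|j|\leq J\}$, with an integer $J\geq L$ so large that $\sum_j|b_j-b_j'|\leq n^{-2}$. Let $\Delta=n+2J+1$. Our two processes have $\mu=0$ and the coefficients
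\[
a^{(1)}_j=\tfrac12\mathbf 1\{j=0\}+b'_{j-\Delta},\qquad
a^{(2)}_j=\tfrac12\mathbf 1\{j=0\}+\frac{b'_{j-\Delta}+b'_{j-2\Delta}}{\sqrt2}.
\]
For both, $f\leq1+L^{2d}\mathbf 1\{|\lambda|\leq1/L\}$. Hence
\[
\int_Bf\leq|B|+L^{2d}\min(|B|,1/L)\leq2|B|^{1-2d},
\]
and both lie in $\cL(d,2)$. For some $c>0$, their $r$th cumulants differ by
\[
r!\beta_1(1-2^{1-r/2})\sum_j(b_j')^r\geq2cL^{r(d-1)+1}=2c\rho_{n,r}(d).
\]

For $1\leq t\leq n$, the separate pieces of each filter use disjoint sets of innovations. The two samples are therefore distributed as
\[
Y+W\qquad\text{and}\qquad Y+(W+W')/\sqrt2 ,
\]
where $Y,W,W'$ are independent. The coordinates of $Y$ are i.i.d.\ copies of $\zeta_0/2$, and $W,W'$ are copies of $(\sum_jb'_{t-j}\zeta_j)_{1\leq t\leq n}$.

Let $N=\lceil6n/L\rceil$. In the formula $b_{t-j}=\int\hat b(\lambda)e^{i\lambda t}e^{-i\lambda j}$, replace $e^{i\lambda t}$ by its Taylor polynomial of degree $N-1$. On the support of $\hat b$ the error is at most $(n/L)^N/N!\leq2^{-N}$. This defines a random vector $\tilde W$ such that, since $N\geq\sqrt n$,
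\[
\sum_{t=1}^nE|W_t-\tilde W_t|\leq n(n^{-2}+C2^{-N})\longrightarrow0 .
\]
The density (\ref{dens}) has an integrable derivative. So shifting $Y$ by a vector $x$ changes its law by $O(\sum_t|x_t|)$ in total variation. We may thus replace $W,W'$ by $\tilde W,\tilde W'$ at a cost of $o(1)$.

The coefficient sequences of the $\tilde W_t$ lie in the span of the $N$ linearly independent real sequences $j\mapsto\int\hat b(\lambda)(i\lambda)^le^{-i\lambda j}$, $0\leq l<N$. Choose an orthonormal basis of this span, and let $\xi_j\in\mathbb R^N$ list the $j$th entries of the basis vectors. Then $\tilde W$ is a linear function of $\sum_j\xi_j\zeta_j$. A unit vector of the span has its spectrum in $[-1/L,1/L]$, so its entries are at most $(\pi L)^{-1/2}$ in absolute value. Hence $|\xi_j|^2\leq\omega=1/(\pi L)$, and $N\omega^{r-2}\leq7/\pi<3$.

By Lemma \ref{proj}, $\tilde W$ is within $\varepsilon/4$ of a centered Gaussian law. Then $(\tilde W+\tilde W')/\sqrt2$ is within $\varepsilon/2$ of the same law. The two samples are therefore within $3\varepsilon/4+o(1)$ of each other.

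Finally, no estimate is at distance less than $c\rho_{n,r}(d)$ from both values of $\kappa_r$. The two error probabilities thus add up to at least $1-\varepsilon$. Independent randomization does not change the total variation distance. $\square$

\subsection*{Proofs of Corollaries \ref{C1} and \ref{C2}}

Part (A) of Corollary \ref{C1} follows from Theorem \ref{T1} by Chebyshev's inequality. For part (B), take the two processes of Theorem \ref{T1}(B) with $\varepsilon<1-2\alpha$. Under either one, the interval contains both values of $\kappa_r$ with probability at least $1-2\alpha-\varepsilon$. Corollary \ref{C2} follows from part (A) of Corollary \ref{C1}, a union bound, and the fact that $p_{\cG}$ is Lipschitz on bounded sets. $\square$

\subsection*{Proof of Theorem \ref{T2}}

We use the method of Lepskii \cite{Lepski}. Take a grid of $\lceil\log n\rceil+1$ equally spaced points from $d_r$ to $1/2$. Let $\hat d$ be the smallest grid point for which the intervals $J_{n,r}(d')$, over the grid points $d'\geq\hat d$, have a common point. Let $\tilde\kappa_{n,r}$ be the midpoint of their intersection.

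For a process in $\cL(d,M)$, let $d^+$ be the smallest grid point not below $d$. By Corollary \ref{C1}, with probability $1-O(1/\log n)$ all the intervals with $d'\geq d^+$ contain $\kappa_r$. On this event $\hat d\leq d^+$, so both $\tilde\kappa_{n,r}$ and $\kappa_r$ lie in $J_{n,r}(d^+)$. The spacing of the grid gives $\rho_{n,r}(d^+)\leq C\rho_{n,r}(d)$, and the theorem follows. $\square$

\subsection*{Proof of Theorem \ref{T3}}

The marginal laws of the processes in $\cL_M$ lie in a single set $\cP_{M'}$. On this compact set the cumulants are continuous and determine the law.

Assume (\ref{inv}), and suppose that $F,F'\in\cP_{M'}$ have the same cumulants of all orders $r\geq3$. Let $N_F$ be the normal law with the mean and variance of $F$. Then $F*N_{F'}=F'*N_F$, and so $T(F)=T(F')$. By compactness, for each $\varepsilon>0$ there is $R$ such that, on $\cP_{M'}$,
\[
\max_{3\leq r\leq R}|\kappa_r(F)-\kappa_r(F')|\leq1/R\quad\Longrightarrow\quad|T(F)-T(F')|\leq\varepsilon .
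\]
Fix a dense sequence in $\cP_{M'}$. Let $\hat F$ be its first member whose cumulants of orders $3,\ldots,R$ are within $1/(2R)$ of the estimates $\hat\kappa_{n,r}(1/2)$, or its first member if there is none. By Theorem \ref{T1}, $T(\hat F)$ is within $\varepsilon$ of the true value with probability tending to one, uniformly. Letting $\varepsilon\to0$ slowly enough proves sufficiency in (A). The same argument with the orders $1,\ldots,R$ proves (B).

For necessity, let $F\in\cP$ have a density, and write it as the law of $x_0+s\zeta_0$ with $\zeta_0$ standardized. For $x\in\mathbb R$ and $v>0$, consider
\[
X_t=x_0+x+s\zeta_t+\sqrt{v/J}\sum_{j=n}^{n+J-1}\zeta_{t-j}.
\]
These processes lie in one class $\cL_M$ for all $n$ and $J$. Fix $n$ and let $J\to\infty$. The marginal law tends weakly to $F*N(x,v)$. For $1\leq t\leq n$ the last terms are independent of $\zeta_1,\ldots,\zeta_n$, and they converge jointly in law to one common $N(0,v)$ variable. Since $F$ has a density, $(X_1,\ldots,X_n)$ converges in total variation to $(Y_1+V,\ldots,Y_n+V)$. Here the $Y_t$ are i.i.d.\ with law $F$, and $V$ is an independent $N(x,v)$ variable.

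For two pairs $(x,v)$ and $(x',v')$ with $v,v'>0$, the total variation distance between these limits is at most that between $N(x,v)$ and $N(x',v')$. The latter is less than one and does not depend on $n$. Uniform consistency and the continuity of $T$ therefore force
\[
T\big(F*N(x,v)\big)=T\big(F*N(x',v')\big).
\]
Letting $(x',v')\to(0,0)$ gives (\ref{inv}) for $v>0$, and continuity gives it for $v=0$. For a general $F\in\cP$, apply this to $F*N(0,\delta)$ and let $\delta\to0$. $\square$

\end{document}
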